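# WHAT AN AUDIT CAN ENFORCE: A CLASSIFICATION OF SAFETY RULES FOR AGENTS THAT CHOOSE THEIR OWN WORKFLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reviewer who reads a fraction $b$ of an agent's steps faces an agent that can pad its workflow and split its actions at will. Existing theory analyses this game by postulating a recognition curve with exponent $p$. We derive the curve from the safety rule being enforced, allowing every adaptive review policy and a noisy monitor that scores every step. A power law holds exactly when the rule is piecewise testable, that is, determined by which patterns from a finite list occur as subsequences. The value of the game is then $b^{p+o(1)}$ for an explicit integer $p$, attained by reading uniformly random steps jointly. For every other rule, the value is at most $\exp(-b^{-1/2+o(1)})$. Finite-state rules obey a zero–one law. Those expressible in linear temporal logic can be audited at every positive rate, by reading several windows jointly. The rest cannot be audited at any rate below one. Uniformly scattered reads succeed exactly on the unary fragment of temporal logic, so they are worthless for a rule as simple as "never deploy while the safeguard is off".

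## 1 INTRODUCTION

Oversight of AI agents commonly pairs a cheap monitor, which scores every step, with a costly reviewer, who reads a few (Greenblatt et al., 2024). An agent that plans its own work can distribute a harmful plan so that no single step reveals it (Chen et al., 2026; Hills et al., 2026). *Review the Window, Not the Step* (Anonymous, 2027) turns this into an inspection game. Harm is a divisible mass $\sigma$, and a reviewer who reads mass $H$ recognises it with probability $q(H)$, where $q$ is convex with exponent $p$ near zero. A joint read of a fraction $b$ of the workflow then detects with probability $q(b\sigma)$ at every length, whether or not the steps are adjacent.

That guarantee rests on the assumed curve $q$, and its authors note that real harm has complementarities which the model omits. Order matters, one action can authorise another, and a safeguard can be switched off and on again. A principal therefore needs an answer to an earlier question: *for which notions of harm does a fixed audit rate give a guarantee that the agent cannot dilute, and how strong is that guarantee?*

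We let a safety rule be any set of action sequences that is unaffected by padding and splitting. We assume no recognition curve. The reviewer understands perfectly whatever it reads, and we measure the gap it can guarantee between detection and false positives. Table 1 gives the answer.

| Class of rule | Example of harm | Best policy | Uniformly scattered read |
|---|---|---|---|
| Piecewise testable | read a secret, later send a message | $b^{p+o(1)}$ | $b^{p+o(1)}$ |
| Unary temporal | leave a safeguard off | $\exp(-b^{-1/2+o(1)})$ | positive |
| Temporal | deploy while the safeguard is off | between $\exp(-b^{-1+o(1)})$ and $\exp(-b^{-1/2+o(1)})$ | $0$ |
| Finite-state | switch it off an odd number of times | $0$ | $0$ |

Table 1: **The logical form of a rule decides what an audit is worth.** Each row excludes the rows above it. Rates are for long workflows as $b\to0$. Zeros hold at every $b<1$.

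**Contributions.** *The exponent.* We give a combinatorial formula for the recognition exponent of any rule. When it is finite, no use of targeting, adaptivity or windows improves on the exponent achieved by uniform sampling (Theorem 5).

*The gap.* When the exponent is infinite, the value is stretched-exponentially small (Corollary 4). No rule lies between the two regimes. Neither result assumes that the rule is finite-state, or even computable.

*The unit of review.* Among finite-state rules, we determine exactly which can be audited and which can be audited by scattered reads (Theorem 6). Reading several windows jointly works for all the auditable ones. Neither a single random window nor a scattered read does.

## 2 RELATED WORK

The closest work is Anonymous (2027), from which we take the two-layer game, the fixed audit rate and the idea of a recognition exponent. Its results hold in its additive model. Ours show when a power law can be derived, and that its equivalence of adjacent and scattered reads fails for rules with state. Other limits on agent oversight concern gates that see every action (Ray, 2026) or properties of several executions (Xu, 2026). Runtime verification has studied sampled traces under a statistical model of the program (Stoller et al., 2011) and verdicts that survive an unreliable channel (Kauffman et al., 2021). Invariance under splitting is the stutter invariance of Lamport (1983).

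Two classifications of regular languages are technically close. Property testing (Alon et al., 2001; Bathie et al., 2025) promises that bad inputs are far from good ones, and padding destroys that promise. Aaronson, Grier & Schaeffer (2019) classify bounded-error query complexity. Classically, all our rules fall into their single class $\Theta(n)$. Our policy for general temporal rules is a short deduction from their *quantum* algorithm for star-free languages. To our knowledge, the exact exponent, the gap and the classification at a fixed audit rate are new.

Several proof ideas have precedents. Forcing a test to grow along alternating inputs is due to Beigel (1994), and multiplying one-sided dual witnesses follows Bun & Thaler (2015) and Sherstov (2014). Our policy for unary rules extends the decision-list construction of Klivans & Servedio (2006). Inverting a random sample by bounded weights is familiar from trace reconstruction and population recovery (Holenstein et al., 2008; Moitra & Saks, 2013). Piecewise testability is due to Simon (1975), and Lemma 1 is a weighted form of its description by alternating chains (Stern, 1985; Czerwiński et al., 2013).

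## 3 SETUP

Let $\Sigma$ be a finite set of safety-relevant action types, and let $\bot$ denote a routine step. A *workflow* is a string $x\in(\Sigma\cup\{\bot\})^n$. Its *plan* is the word left after erasing every $\bot$. A *rule* is a set $L\subseteq\Sigma^*$ of harmful plans, other than $\emptyset$ and $\Sigma^*$. The *verdict* $f$ is $+1$ on harmful plans and $-1$ on harmless ones. A workflow has the verdict of its plan, so padding changes nothing. We ask the same of splitting.

**Assumption 1 (Decomposability).** *$f(uav)=f(uaav)$ for all $u,v\in\Sigma^*$ and $a\in\Sigma$.*

The monitor reports a score $S_t\sim\nu_{x_t}$ for each step, independently given $x$.

**Assumption 2 (Imperfect monitor).** *Each $\nu_a$ has a positive density $\ell_a$ with respect to $\nu_\bot$, and all moments of $\ell_a$ under $\nu_\bot$ are finite.*

This covers $S_t=h(x_t)+\varepsilon_t$ with Gaussian, logistic or Laplace noise, as well as an uninformative monitor. The benefit of targeting is captured by the *effective audit rate*

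$$r=r(b):=\inf_{\tau\ge0}\Big\{\tau b+\max_a\mathbb E_{\nu_\bot}(\ell_a-\tau)_+\Big\}.$$

Since $\mathbb E(\ell_a-\tau)_+\ge(1-\tau)_+$, we have $r\ge b$, with equality for an uninformative monitor. Taking $\tau=b^{-1/k}$ and using $(\ell-\tau)_+\le\ell^k/\tau^{k-1}$ gives $r=O(b^{1-1/k})$ for every $k$. Hence $r=b^{1+o(1)}$ as $b\to0$.

**Monitoring policies.** Fix $b\in(0,1)$. A *policy* sees $n$ and all scores, reads at most $bn$ steps, and decides whether to flag. It may randomise and choose each read adaptively. Reading step $t$ reveals $x_t$. Two special kinds of policy ignore the scores:

- A *scattered* policy reads a uniformly random set of $\lfloor bn\rfloor$ steps and judges them jointly, knowing their indices.
- A *multi-window* policy cuts the workflow into $K$ nearly equal windows, with $K$ independent of $n$, and jointly reads a random collection of them.

Let $D(x)$ be the probability of a flag. A policy's *advantage* is

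$$\min_{f(x)=+1}D(x)-\max_{f(x)=-1}D(x),$$

over workflows of length $n$. Write $V_n(b)$ for its supremum over policies. The agent may lengthen its workflow freely, so we study $\underline V=\liminf_nV_n$ and $\overline V=\limsup_nV_n$. A statement about $V$ applies to both. We write $V^{\rm sc}$ for the same quantities restricted to scattered policies.

Advantage measures excess detection at any false-positive budget $\beta$. Guaranteed detection is at most $\beta+V_n$. Conversely, mixing a policy of advantage $\delta$ with the two constant policies meets the budget and detects with probability at least $\beta+\min(\beta,1-\beta)\delta$.

**Classes of rules.** The following four classes increase strictly. A rule is

- *piecewise testable* if it is a finite Boolean combination of conditions "the plan contains $u$ as a subsequence";
- *unary temporal* if it is definable in first-order logic with order and two variables, which corresponds to temporal logic with only "sometime later" and "sometime earlier" (Etessami et al., 2002);
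- *temporal* if it is definable in first-order logic with order, which corresponds to linear temporal logic (Kamp, 1968);
- *finite-state* if it is a regular language.

## 4 OPTIMAL CONCEALMENT UNDER JOINT AUDITING

For a set $X$ of positions in a word $w$, let $w_X$ be the corresponding subsequence and put $f(X)=f(w_X)$. A pair $X\subsetneq Y$ is a *reversal* if $f(Y)\ne f(X)$, while $f(Z)=f(X)$ whenever $X\subseteq Z\subsetneq Y$. The added actions change the verdict together, and no smaller selection of them does.

A *chain* is a sequence $X_0\subsetneq\dots\subsetneq X_m$ of successive reversals. Its *length* is $|X_m\setminus X_0|$. Define the **recognition exponent**

$$p(L):=\text{the supremum of the lengths of all chains in all words.}$$

Call a position of a word *pivotal* if deleting it changes the verdict.

**Lemma 1 (Finite exponents).** *We have $p(L)\ge1$, and every positive integer $M\le p(L)$ is the length of a chain. The exponent is finite iff $L$ is piecewise testable. In that case the number of pivotal positions in a word is bounded.*

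All proofs are in Appendix A.

The agent conceals a chain by making both the timing and the number of pieces of each action random. A *template* is a word with $M$ positions declared *free* and the others *fixed*. Lay it out in order over $n$ steps, giving each fixed letter one step and each free letter an interval of $N$ steps. Take $N$ as large as possible and fill leftover steps with $\bot$.

Given $\Lambda>0$ and $z\in[0,1]$, let $\Pi_z$ be the law under which each step of an interval independently shows that interval's letter with probability $z\Lambda/N$, and otherwise shows $\bot$. By Assumption 1, the verdict depends only on which intervals are non-empty. Let $D(z_1,\dots,z_M)$ be the flag probability under $\bigotimes_j\Pi_{z_j}$.

**Lemma 2 (Every policy has low degree).** *Fix a template, $\Lambda$, $b$ and an integer $d\ge8\Lambda Mr$. For all large $n$ and every policy, there is a polynomial $P$ of total degree at most $d$ with $|D(z)-P(z)|\le e^{-d/2}$ on $[0,1]^M$.*

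A bounded polynomial of low degree cannot react sharply to the first piece of an action and then level off as more pieces arrive. This costs the principal a factor of about $r$ for each action in a chain.

**Theorem 3 (Concealment).** *Under Assumptions 1 and 2, let $M\le p(L)$ and $d$ be positive integers with $128Mdr\le1$. Then*

$$\overline V(b)\le2\,(64Mdr)^M+4M\,4^Me^{-d/2}.$$

**Corollary 4 (Gap).** *If $L$ is not piecewise testable, then for every $b$,*

$$\overline V(b)\le6\cdot2^{-1/(36\sqrt{r})}.$$

*In particular, $\overline V(b)\le\exp(-b^{-1/2+o(1)})$.*

The constants depend on neither the rule nor the alphabet.

## 5 OPTIMAL OVERSIGHT

The chains that limit the principal also tell it how to weigh evidence. Let the reviewer sample steps uniformly and lean towards the verdict of the plan it sees. Its confidence should grow by a factor of order $1/b$ for each unit of length in the longest chain ending at that plan. Rare, informative samples then outweigh common, misleading ones.

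**Theorem 5 (The recognition exponent).** *Under Assumptions 1 and 2, let $L$ be piecewise testable and put $p=p(L)$. There are constants $c,C>0$, depending only on $L$, such that for all small $b$,*

$$c\,b^p\le\underline V^{\rm sc}(b)\le\overline V(b)\le C\big(r\log(1/r)\big)^p.$$

*Hence $V(b)=b^{p+o(1)}$, and scattered review attains the optimal exponent.*

Together with Corollary 4, this decides for every rule whether a power law holds. Outside that regime, a length-independent guarantee may still exist.

**Theorem 6 (Finite-state rules).** *Under Assumptions 1 and 2, let $L$ be finite-state and not piecewise testable.*

- *(i) If $L$ is unary temporal, then $V(b)=\exp(-b^{-1/2+o(1)})$, attained by multi-window policies. Moreover $V^{\rm sc}(b)>0$ for every $b$.*
- *(ii) If $L$ is temporal but not unary temporal, multi-window policies give $V(b)>0$ for every $b$, and $V(b)\ge\exp(-b^{-1+o(1)})$. However, $V^{\rm sc}(b)=0$ for every $b<1$.*
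- *(iii) If $L$ is not temporal, then $V(b)=0$ for every $b<1$.*

Part (i) shows that the exponent $1/2$ in Corollary 4 is optimal. The exponent $1$ in part (ii) is optimal as well.

**Proposition 7 (Hard temporal rules).** *For every $\varepsilon>0$, some temporal rule satisfying Assumption 1 has $\overline V(b)\le\exp(-b^{-1+\varepsilon})$ for all small $b$.*

## 6 EXAMPLES

**Example 1: Stages and exceptions both raise the exponent.** Suppose harm means performing $k$ distinct actions in a given order. A chain has at most one reversal, of length at most $k$, so $p=k$. Now excuse any plan that also contains an approval sequence of $j$ further distinct actions. A chain can insert the attack and then the approval, so $p=k+j$.

**Example 2: One reversible switch destroys the power law.** Suppose harm means that the last switch action is *off*. This rule is unary temporal. The plans *off*, *off on*, *off on off*, and so on form arbitrarily long chains. Its value is therefore $\exp(-b^{-1/2+o(1)})$.

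**Example 3: Scattered review can fail where windows succeed.** Suppose harm means an *off* followed by a *deploy* with no *on* between them. This rule is temporal. In $(\textit{off on deploy})^K$ every *on* is pivotal, which forces $V^{\rm sc}=0$ (Appendix A.6). Reading a uniformly random 99% of the steps guarantees nothing, while reading 1% in suitable windows guarantees a positive advantage.

**Example 4: One window is not enough.** Suppose harm means that exactly one of two actions $a,c$ occurs, so $p=2$. Put $a$ or $\bot$ in the first step and $c$ or $\bot$ in the last, with routine steps between. A single random window never sees both ends, so its flag probability is additive in the two choices. The two harmful workflows and the two harmless ones then have the same average flag probability.

## 7 DISCUSSION

Joint review at a fixed rate resists dilution for all temporal rules and for no other finite-state rule. It follows a power law only for piecewise testable rules. The boundaries are decidable from an automaton for the rule, by the algebraic characterisations of Simon (1975) and those quoted in Appendix A.

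**Implications for oversight practice.** First, *count the exceptions*: approvals and undo operations raise the exponent just as attack stages do. Second, *record state in the environment*: if each deploy is reliably stamped with the safeguard's state, Example 3 becomes a rule with $p=1$. Third, *match the unit of review to the rule*: uniform sampling has the optimal exponent for patterns, but fails on conditions such as "with nothing in between".

These results have limits. False positives are controlled on every harmless workflow, and a principal with a reliable model of honest behaviour may do better. The positive results assume that action types are read correctly, and outside the power-law regime the advantage is very small. We do not determine the exact rate for each rule in Theorem 6(ii). For rules that are not finite-state, we prove the gap but do not decide when the value is positive.

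## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A states every imported theorem and proves the rest.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## A PROOFS

Write $y\equiv y'$ if $f(uyv)=f(uy'v)$ for all $u,v$. The classes form the syntactic monoid $\mathcal M$, which is finite when $L$ is regular. We use five published results.

**F1** (Higman, 1952). A set of words over a finite alphabet that is closed under inserting letters consists of the words containing some member of a finite list as a subsequence.

**F2** (Schützenberger, 1965; McNaughton & Papert, 1971). A regular language is first-order definable iff it is star-free, iff it is recognised by a finite aperiodic monoid, iff $y^j\equiv y^{j+1}$ for every $y$ and all large $j$.

**F3** (Thérien & Wilke, 1998; Tesson & Thérien, 2002; Weis & Immerman, 2009, Theorem 3.8). A regular language is unary temporal iff $\mathcal M$ satisfies $(xyz)^\omega y(xyz)^\omega=(xyz)^\omega$, where $\omega$ denotes the idempotent power. Every such language is a Boolean combination of statements "$R$ is defined" and "$R,R'$ are defined and $R$ ends left of $R'$" about *rankers*. A ranker is a finite sequence of moves "go to the next $a$" or "go to the previous $a$", starting from the appropriate end of the word.

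**F4** (Aaronson et al., 2019; Beals et al., 2001). Each star-free language can be decided on length-$K$ inputs, with error at most $1/3$, using $\sqrt K(\log K)^{O(1)}$ quantum queries. The acceptance probability of a $T$-query algorithm is a sum of functions, each depending on at most $2T$ input symbols.

**F5** (Sherstov, 2014). For each fixed $k$, there are AND/OR formulas of depth $k$ and size $K$ with threshold degree $\Omega(K^{(k-1)/(2k-1)})$. The threshold degree is the least degree of a real polynomial that is positive on true inputs and negative on false ones.

### A.1 PROOF OF LEMMA 1

We use the following observation repeatedly.

($*$) If $X\subseteq W$ and $f(X)\ne f(W)$, then any minimal $Y$ with $X\subseteq Y\subseteq W$ and $f(Y)=f(W)$ makes $X\subsetneq Y$ a reversal.

Some word differs in verdict from the empty word, so ($*$) gives $p\ge1$. To shorten a chain by one, move an element of $X_1\setminus X_0$ into $X_0$, dropping the first reversal if it had length one.

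Suppose $p<\infty$. Let $U_i$ be the set of words having position sets $\emptyset=W_0\subset\dots\subset W_i$ with alternating verdicts. Applying ($*$) successively gives a chain $\emptyset=X_0\subsetneq\dots\subsetneq X_i$ with $X_j\subseteq W_j$ and $f(X_j)=f(W_j)$. So $U_{p+1}$ is empty. If $i$ is largest with $w\in U_i$, then $f(w)=(-1)^if(\emptyset)$, since otherwise the full position set would extend the sequence. Thus $L$ is a Boolean combination of $U_0,\dots,U_p$. Each is closed under insertion, so F1 shows that $L$ is piecewise testable.

Conversely, suppose the verdict depends only on which of $h$ patterns, each of length at most $k$, occur. Fix one occurrence of every pattern present in a word. No other position is pivotal, so there are at most $hk$ pivotal positions. In a reversal $X\subsetneq Y$, every element of $Y\setminus X$ is pivotal in $w_Y$, so $|Y\setminus X|\le hk$. Every reversal adds a pattern. Hence $p\le h^2k$. □

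### A.2 PROOF OF LEMMA 2

Put $\theta=\Lambda/N$. For a step $t$ in an interval with letter $a$, put $\ell_t=\ell_a(S_t)$ and $\pi_t=\min(1,\theta\ell_t)$.

*A surrogate model.* Draw all scores inside the intervals from $\nu_\bot$. Independently *mark* step $t$ with probability $\pi_t$. A marked step in interval $j$ shows its letter with probability $z_j$, and all other steps in the interval show $\bot$. Steps outside the intervals are unchanged and have $\pi_t=0$.

Compare the joint law of content and score at one step of interval $j$. Relative to $\nu_\bot$, the densities for "routine" and "letter" are $(1-z_j\theta,\ z_j\theta\ell_t)$ in the true model and $(1-z_j\pi_t,\ z_j\pi_t)$ in the surrogate. For $\theta\le1/2$, the squared Hellinger distance is at most

$$2\theta^2\,\mathbb E(\ell_t-1)^2+\mathbb E(\theta\ell_t-1)_+\le2\theta^2\,\mathbb E(\ell_t-1)^2+\theta^2\,\mathbb E\ell_t^2=O(n^{-2}).$$

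Squared Hellinger distance is subadditive over independent steps. The models therefore differ by $O(n^{-1/2})$ in total variation, uniformly in $z$. We work in the surrogate from now on.

*Few marks are read.* Choose $\tau$ with $\tau b+\max_a\mathbb E(\ell_a-\tau)_+\le5r/4$. Let $\mathcal E$ be the event

$$\tau bn+\sum_t(\ell_t-\tau)_+\le3rn/2,$$

where the sum runs over the intervals. It depends only on the scores, and its probability tends to one by the law of large numbers. Since $\theta n\to\Lambda M$, on $\mathcal E$ and for large $n$ every set of at most $bn$ steps has

$$\sum\pi_t\le3\theta rn/2\le2\Lambda Mr\le d/4.$$

Condition on scores in $\mathcal E$ and on the policy's coins. We may assume that no step is read twice. If $Z$ counts the marked steps read so far, then $\exp\big(Z-(e-1)\sum_{t\text{ read}}\pi_t\big)$ is a supermartingale. At termination,

$$\Pr(Z>d)\le e^{(e-1)d/4-d}\le e^{-0.57d}.$$

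*The polynomial.* Let $P(z)=\Pr(\mathcal E,\ Z\le d,\ \text{flag})$. Given scores and coins, expand this over histories that record the content and mark of each step read. An unmarked step contributes $1-\pi_t$. A marked step contributes $\pi_tz_j$ or $\pi_t(1-z_j)$. Each retained history thus has degree at most $d$. The law of the scores and coins does not depend on $z$, so $P$ has degree at most $d$. Finally, $|D-P|\le e^{-0.57d}+o(1)\le e^{-d/2}$ for large $n$, uniformly over policies. □

### A.3 PROOF OF THEOREM 3

Take a chain $X_0\subsetneq\dots\subsetneq X_m$ of length $M$. Use $w_{X_m}$ as a template with $X_0$ fixed, and let $T_i=X_i\setminus X_{i-1}$. Set $\Lambda=d/(8Mr)$, so $\Lambda\ge16d^2$ and Lemma 2 applies.

Consider a policy with advantage $\delta>0$ at a large $n$. Subtracting a suitable constant from $D$ gives a function $g$ with $|g|\le1$ and $fg\ge\delta/2$ on every workflow.

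*Step 1: extrapolation.* Let $\xi_0,\dots,\xi_d$ be the extremal points of the degree-$d$ Chebyshev polynomial, mapped affinely onto $[1/\Lambda,1]$. Let $c_k$ be the Lagrange weights satisfying $Q(0)=\sum_kc_kQ(\xi_k)$ for all $Q$ of degree at most $d$. They sum to one, and they alternate in sign because $0$ lies outside the interval. Applying the identity to the Chebyshev polynomial gives

$$\sum_k|c_k|=\cosh\Big(d\operatorname{arccosh}\frac{\Lambda+1}{\Lambda-1}\Big)\le\cosh\frac{2d}{\sqrt{\Lambda-1}}\le1+\frac{4d^2}{\Lambda-1}.$$

The negative weights therefore have total magnitude

$$\epsilon:=\sum_{c_k<0}|c_k|\le4d^2/\Lambda=32Mdr\le1/4.$$

*Step 2: two interchangeable measures.* Let $e_k\le1/e$ be the probability that an interval is empty under $\Pi_{\xi_k}$. Then $\Pi_k^+=\Pi_{\xi_k}-e_k\Pi_0$ is a non-negative measure on non-empty intervals, of mass at most one. Define

$$E=\sum_{c_k<0}|c_k|\Pi_k^+,\qquad H=\sum_{c_k>0}c_k\Pi_k^+,\qquad A=\kappa\Pi_0+E,\qquad\kappa=1-\sum_kc_ke_k.$$

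Here $\kappa\ge1-5/(4e)>1/2$, the mass of $E$ is at most $\epsilon$, and

$$A-H=\Pi_0-\sum_kc_k\Pi_{\xi_k}.$$

Each of $\Pi_0,E,A,H$ is a linear combination of the laws $\Pi_z$ with coefficients of total magnitude at most $2$. In the integral of $g$ against a product of $M$ such measures, replacing $D(z)$ by $P(z)$ costs at most $2^Me^{-d/2}$. After that replacement, Step 1 makes $A$ and $H$ interchangeable in every coordinate.

*Step 3: growth along the chain.* Let $G_i$ be the integral of $|g|$ when the intervals in $T_1,\dots,T_i$ carry $E$ and the others carry $\Pi_0$. Then $G_0\ge\delta/2$ and $G_m\le\epsilon^M$.

Fix $i$. Put $E$ on $T_1,\dots,T_{i-1}$ and $\Pi_0$ on $T_{i+1},\dots,T_m$. Let $I_A$ and $I_H$ be the integrals of $f(X_{i-1})g$ when every interval of $T_i$ carries $A$ or $H$, respectively. By Step 2,

$$|I_A-I_H|\le\eta:=2^{M+1}e^{-d/2}.$$

Under $H$, every interval of $T_i$ is non-empty and the verdict is $f(X_i)$. Hence $I_H\le0$.

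In $I_A$, expand the product of $\kappa\Pi_0+E$ over $T_i$. The all-empty term is $\kappa^{|T_i|}G_{i-1}$, and the all-non-empty term is $-G_i$. Every other term is non-negative, because $X_{i-1}\subsetneq X_i$ is a reversal. Thus $\kappa^{|T_i|}G_{i-1}-G_i\le I_A\le\eta$, which gives

$$G_{i-1}\le2^{|T_i|}(G_i+\eta).$$

Iterating yields $\delta/2\le2^M(\epsilon^M+M\eta)$, which implies the stated bound. □

*Corollary 4.* By Lemma 1, $p=\infty$. Take $M=\lfloor(1280r)^{-1/2}\rfloor$ and $d=10M$. If $M\ge1$, Theorem 3 gives

$$\overline V\le2\cdot2^{-M}+4M(4e^{-5})^M\le3\cdot2^{-M}.$$

The final bound is trivial for $M=0$. Now use $M\ge1/(36\sqrt r)-1$. □

### A.4 PROOF OF THEOREM 5

For the upper bound, apply Theorem 3 with $M=p$ and $d=\lceil2p\log(1/r)\rceil$.

For the lower bound, note that a scattered policy can imitate independent sampling at any rate at most $b/2$. It draws the binomial sample size and keeps that many of its steps at random. This fails with probability $o(1)$, uniformly in the workflow.

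Let $s$ bound the number of pivotal positions, and put $\Gamma=2^{s+2}/b$. For a word $u$, let $\rho(u)\in\{0,\dots,p\}$ be the greatest length of a chain ending at its full position set. Any reversal $X\subsetneq Y$ in a word $w$ satisfies

$$\rho(w_Y)\ge\rho(w_X)+|Y\setminus X|.$$

Sample at rate $b/2$. If the sampled plan is $u$, flag with probability $\frac12\big(1+f(u)\Gamma^{\rho(u)-p}\big)$.

Let the true plan be $w$. Give each position set $X$ the weight

$$\omega(X)=\Pr(\text{the sampled positions of }w\text{ are }X)\,\Gamma^{\rho(w_X)-p}.$$

Call $X$ *right* if $f(X)=f(w)$, and *wrong* otherwise. By ($*$), assign to each wrong $X$ a right $Y$ such that $X\subsetneq Y$ is a reversal. Then

$$\omega(Y)\ge(b\Gamma/2)^{|Y\setminus X|}\,\omega(X)\ge2^{s+1}\omega(X).$$

Each $Y$ is assigned at most $2^s$ times, since $Y\setminus X$ consists of pivotal positions of $w_Y$. The wrong sets therefore have at most half the total weight of the right sets. All weights sum to at least $\Gamma^{-p}$, so the right weight exceeds the wrong weight by at least $\Gamma^{-p}/3$. Hence $f(x)(D(x)-\frac12)\ge\Gamma^{-p}/6$ for every $x$, and $\underline V^{\rm sc}\ge\Gamma^{-p}/3$. □

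### A.5 PROOF OF THEOREM 6: WINDOWS

Give each window a *summary* in a fixed finite set $\mathcal S$. A function on $\mathcal S^K$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each.

**Lemma 8.** *Suppose $F:\mathcal S^K\to[-Q,Q]$ has degree at most $d\le bK/2$, and $fF\ge1/6$ on every workflow. Then for all $n\ge K$, a multi-window policy has advantage at least $\big(6Q(2|\mathcal S|K)^d\big)^{-1}$.*

*Proof.* Encode summaries by a surjection from $\{0,1\}^h$, with $2^h\le2|\mathcal S|$, and fix a code for each summary. Expand $F=\sum_\chi\hat F(\chi)\chi$ in parity characters. Only characters touching at most $d$ windows occur. There are at most $(2^hK)^d$ of these, so $W:=\sum|\hat F(\chi)|\le Q(2|\mathcal S|K)^d$.

Choose $\chi$ with probability $|\hat F(\chi)|/W$, read its windows, and flag iff $\hat F(\chi)\chi>0$. This reads at most $d\lceil n/K\rceil\le bn$ steps and flags with probability $\frac12+F/(2W)$. □

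*Temporal rules.* Summarise a window by the class of its plan in $\mathcal M$. Sequences over $\mathcal M$ whose product is harmful form a language recognised by the aperiodic monoid $\mathcal M$. By F2 and F4, there is a function

$$F_K:\mathcal M^K\to[-1,1]\quad\text{of degree at most }K^{1/2+o(1)},\qquad fF_K\ge1/3.\tag{1}$$

Apply Lemma 8 with $K=\lceil b^{-2-\varepsilon}\rceil$. For small $b$ it gives $\log(1/\underline V)\le b^{-1-\varepsilon}$. This holds for every $\varepsilon>0$, which proves the rate in (ii). A policy for a smaller rate also serves a larger one, so $\underline V(b)>0$ for every $b$.

*Unary temporal rules.* Summarise a window by its class in $\mathcal M$ together with its set of letters. Take $K=k^3$, and form $k$ consecutive groups of $k^2$ windows. The *profile* of a workflow is the set $\gamma\subseteq[k]\times\Sigma$ of pairs $(i,a)$ such that group $i$ contains $a$.

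Fix finitely many rankers that determine $L$, as in F3. A move either stays in its group or goes to the nearest group in its direction that contains the required letter. Given $\gamma$, the rankers can therefore visit only a set $I(\gamma)$ of $O(1)$ groups. Two words with profile $\gamma$ that agree on these groups have the same ranker runs, and hence the same verdict.

For each $\gamma$, replace every group outside $I(\gamma)$ by a fixed word with the prescribed letter set. Apply (1) to the resulting $O(k^2)$ monoid elements. This gives a function $F_\gamma$ of degree at most $k^{1+o(1)}$. It is bounded by one everywhere, and $fF_\gamma\ge1/3$ whenever the true profile is $\gamma$.

Let $C_{i,a}$ count the windows of group $i$ that contain $a$. This has degree one. With $m=k|\Sigma|$, set

$$F=\sum_\gamma F_\gamma\prod_{(i,a)\in\gamma}(10m\,C_{i,a}).$$

If the true profile is $\gamma^*$, only terms with $\gamma\subseteq\gamma^*$ survive. Let $W^*\ge1$ be the product attached to $\gamma^*$. The other products sum to at most

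$$W^*\big((1+\tfrac1{10m})^m-1\big)<W^*/6.$$

Hence $fF\ge1/6$. The degree of $F$ is at most $k^{1+o(1)}$, and $|F|\le(1+10mk^2)^m=\exp(k^{1+o(1)})$.

Lemma 8 with $k=\lceil b^{-1/2-\varepsilon}\rceil$ gives $\log(1/\underline V)\le b^{-1/2-2\varepsilon}$ for small $b$. Corollary 4 supplies the matching bound in (i). □

### A.6 PROOF OF THEOREM 6: SCATTERED READS

*Unary temporal rules.* We construct a bounded statistic whose mean approximates $f$, uniformly in $n$. By F3, $f$ is a finite linear combination of a constant and indicators of the form "these rankers are defined, and their endpoints satisfy these order conditions". It suffices to approximate one such indicator arbitrarily well. Suppose its rankers have $k$ moves in total, and put $\lambda=b/(2k)$.

The sequences $j\mapsto\Pr(\mathrm{Bin}(j,\lambda)=i)$, for $i\ge0$, span a dense subspace of $\ell^1$. Indeed, if a bounded sequence $(h_j)$ annihilates them, then all derivatives of $\sum_jh_j\zeta^j$ vanish at $\zeta=1-\lambda$, so $h=0$. For any $\varepsilon>0$, there is therefore a finitely supported $\tilde\psi$ such that $\psi(j):=\mathbb E\tilde\psi(\mathrm{Bin}(j,\lambda))$ satisfies

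$$\psi(0)=1,\qquad\sum_{j\ge1}|\psi(j)|\le\varepsilon.$$

A *candidate run* lets move $i$ travel in its prescribed direction to any occurrence $t_i$ of its letter, skipping $j_i$ occurrences on the way. A candidate is determined by $(j_1,\dots,j_k)$. The true run, if it exists, has every $j_i=0$.

Take $k$ independent samples at rate $\lambda$. Their union is an independent sample at rate at most $b/2$, so a scattered read can supply them as in A.4. Let $\hat\jmath_i$ count the occurrences skipped by move $i$ that lie in sample $i$. Sum $\prod_i\lambda^{-1}\tilde\psi(\hat\jmath_i)$ over the candidates that satisfy the order conditions and have $t_i$ in sample $i$ for every $i$.

This sum is computable from the samples. Each such candidate is determined by $(\hat\jmath_1,\dots,\hat\jmath_k)$, so the number of non-zero terms is bounded independently of $n$. The mean is the sum of $\prod_i\psi(j_i)$ over all candidates satisfying the order conditions. It differs from the desired indicator by at most $(1+\varepsilon)^k-1$.

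Combining the indicators gives a statistic $\phi$ with $|\phi|\le C$ and $|\mathbb E\phi-f|\le1/2$, where $C$ is independent of $n$. Flagging with probability $\frac12(1+\phi/C)$ gives $\underline V^{\rm sc}\ge1/(2C)$.

*Other finite-state rules have many pivotal positions.* If $L$ is not unary temporal, F3 gives a word $y\equiv yy$ and a factor $z$ of $y$ with $yzy\not\equiv y$. Delete letters one at a time from the middle copy in $yyy$ until $yzy$ remains. At some stage this gives words $w,w'$, differing by one deletion, with

$$ywy\equiv y,\qquad yw'y\not\equiv y.$$

Choose $u,v$ with $f(uyv)\ne f(uyw'yv)$. The word $uy(wy)^Kv$ has verdict $f(uyv)$, and replacing any one $w$ by $w'$ changes it. It therefore has at least $K$ pivotal positions.

*Many pivotal positions defeat scattered review.* Lay out such a word, giving each of the $K$ pivotal letters an equally long interval and placing the letter at one uniformly random step in it. Compare this law with the law that omits one of the $K$ letters, chosen uniformly. The two laws have opposite verdicts.

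Condition on the read set, and let $b_j$ be the fraction of interval $j$ that it covers. For fixed $K$, each $b_j\to b$ in probability. The likelihood ratio of the reviewer's view under the second law, relative to the first, is

$$\frac1K\sum_{j=1}^K\frac{\mathbf 1\{\text{letter }j\text{ is not seen}\}}{1-b_j}.$$

Under the first law it has mean one and variance $K^{-2}\sum_jb_j/(1-b_j)$. By Cauchy–Schwarz,

$$\overline V^{\rm sc}(b)\le\tfrac12\sqrt{\frac{b}{(1-b)K}}.$$

Let $K\to\infty$. □

### A.7 PROOF OF THEOREM 6: NON-TEMPORAL RULES

By F2 and the finiteness of $\mathcal M$, there are words $u,y,v$ such that $j\mapsto f(uy^jv)$ is not eventually constant. Absorbing a power of $y$ into $u$ makes this sequence periodic, with some period $m\ge2$. Put $k=|y|$ and $\gamma=(1-b)/8$.

Between $u$ and $v$ place $K$ intervals of $N$ steps, with $N$ as large as possible. Each interval is independently *occupied* with probability $\gamma$. An occupied interval has $y$ written on a uniformly random $k$-subset of its steps. All remaining steps are routine. The verdict is determined by the number $J$ of occupied intervals modulo $m$. Below, limits take $n\to\infty$ first and then $K\to\infty$, uniformly over policies.

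Let $\mathcal T$ consist of the policy's coins, the scores and the results of its reads. The prior and the likelihood both factor over intervals, so the intervals are independent given $\mathcal T$. We show that many remain in doubt.

Choose $\tau>0$ with $\nu_\bot(\min_a\ell_a<\tau)<\gamma$. Call a step *ambiguous* if $\min_a\ell_a(S_t)\ge\tau$. Call an interval *typical* if it is unoccupied, has at least $(1-\gamma)N$ ambiguous steps, and satisfies $\sum_t\ell_a(S_t)\le2N$ for every $a$. With probability $1-o(1)$, at least $(1-2\gamma)K$ intervals are typical.

Since $b/(1-2\gamma)<1-6\gamma$, for large $n$ the policy can read more than $(1-2\gamma)N$ steps in at most $(1-6\gamma)K$ intervals. So at least $4\gamma K$ typical intervals each retain at least $\gamma N$ unread ambiguous steps. For such an interval, the posterior odds of occupation are

$$o=\frac{\gamma}{1-\gamma}\binom Nk^{-1}\sum_{\substack{t_1<\dots<t_k\\\text{all unread}}}\ \prod_{i=1}^k\ell_{y_i}(S_{t_i}).$$

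The sum lies between $\tau^k\binom{\lceil\gamma N\rceil}{k}$ and $(2N)^k$. For large $N$, the odds thus lie in a compact subset of $(0,\infty)$ independent of $N$ and $K$.

Let $\zeta\ne1$ be an $m$-th root of unity. Each such interval contributes a factor $|1+o\zeta|/(1+o)\le1-c$ to $|\mathbb E[\zeta^J\mid\mathcal T]|$, for a constant $c>0$. Every other interval contributes at most one. Therefore

$$\big|\mathbb E[\zeta^J\mathbf 1_{\rm flag}]\big|\le(1-c)^{4\gamma K}+o(1)=o(1),$$

and likewise $\mathbb E\zeta^J=o(1)$. Fourier inversion gives $\Pr(\text{flag}\mid J\equiv j\bmod m)=\Pr(\text{flag})+o(1)$ for every residue $j$. Some residues are harmful and some are harmless, so $\overline V(b)=0$. □

### A.8 PROOF OF PROPOSITION 7

Use the alphabet $\{0,1,\#_2,\dots,\#_k\}$. A word over $\{0,1\}$ is *true at level 1* if it contains a $1$. For $j\ge2$, cut a word over $\{0,1,\#_2,\dots,\#_j\}$ at its symbols $\#_j$. It is *true at level $j$* if some non-empty piece is false at level $j-1$. Let $L_k$ be the set of words true at level $k$.

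Doubling a digit changes no truth value, and doubling a separator only adds an empty piece. So $L_k$ satisfies Assumption 1. Pieces can be specified by their endpoints in first-order logic, so $L_k$ is temporal by induction on $k$.

Fix a small $\varepsilon>0$. By F5 there is a fixed depth at which, for all large $K$, some formula with $K$ leaves has threshold degree greater than $d:=\lfloor K^{1/2-\varepsilon}\rfloor$. Giving each leaf its own variable cannot lower the threshold degree. By inserting gates of fan-in one and using De Morgan's laws, we may take the formula, up to negation, to have a fixed number $k$ of layers, with OR gates at the bottom and NAND gates above.

Write each bottom gate as a fixed $0$ followed by one free $1$ per variable. Separate the children of each level-$j$ gate by fixed symbols $\#_j$. This is a template with $K$ free positions. Its verdict under $L_k$ is the formula's value at $y\in\{0,1\}^K$, where $y_j$ indicates that interval $j$ is non-empty.

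Take $K=\lceil b^{-2+8\varepsilon}\rceil$ and $\Lambda=\log(4K)$. Since $r=b^{1+o(1)}$ and $(2-8\varepsilon)(\frac12+\varepsilon)<1$, we have $d\ge8\Lambda Kr$ for small $b$. So Lemma 2 applies.

An interval is empty under $\Pi_1$ with some probability $e_*\le1/(4K)$. Its law conditioned on being non-empty is $\Pi^+=(\Pi_1-e_*\Pi_0)/(1-e_*)$, whose coefficients have total magnitude at most $1+1/K$.

Given a policy with advantage $\delta>0$, define $g$ as in A.3. Let $G(y)$ be the mean of $g$ when interval $j$ has law $\Pi^+$ if $y_j=1$ and $\Pi_0$ otherwise. Then $G(y)$ has the sign of the verdict and magnitude at least $\delta/2$.

Replacing $D$ by $P$ changes $G$ by at most $(1+1/K)^Ke^{-d/2}\le e^{1-d/2}$. The result is a polynomial of degree at most $d$ in $y$, because a monomial $\prod_jz_j^{h_j}$ becomes $\prod_{j:h_j>0}\big(y_j/(1-e_*)\big)$. Such a polynomial cannot have the correct sign everywhere. Hence, for small $b$,

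$$\overline V(b)\le2e^{1-d/2}\le\exp(-b^{-1+6\varepsilon}).$$

Rescaling $\varepsilon$ completes the proof. □
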